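\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\xorigin}{x_{\mathrm{ref}}}
\newcommand{\runin}[1]{\smallskip\noindent\textbf{#1}\ }

\title{Query-efficient deterministic geodesically convex optimization needs $\exp(d^c)$ geodesic computations, even near hyperbolic space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider minimizing a Lipschitz, geodesically convex function on a unit ball of a $d$-dimensional Hadamard manifold whose geometry is accessed through an exact oracle for geodesics.
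We prove that for every $\nu$ there is $c>0$ such that, for large $d$, every deterministic algorithm which reaches accuracy $\exp(-d^c)$ with $d^\nu$ queries to the function needs more than $\exp(d^c)$ calls to the geodesic oracle in the worst case.
This holds even if a query returns all derivatives of the function, and even if the metric is an arbitrarily $C^k$-small, compactly supported perturbation of the hyperbolic metric.
In this oracle model, the question of Criscitiello, Mart\'inez-Rubio and Boumal on polynomial linearly-convergent methods therefore has a negative answer: its query bound forces stretched-exponential work.
One fixed manifold per dimension defeats any given countable family of algorithms.
Randomized algorithms are not covered.
\end{abstract}

\section{Introduction and background}
The ellipsoid method is efficient in two separate senses.
It minimizes a Lipschitz convex function on a Euclidean ball with $O(d^2\log(\epsilon^{-1}))$ subgradients, and it spends $O(d^2)$ operations on each of them.
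\citet{cmb} asked whether both kinds of efficiency can be had at once on a Riemannian manifold.

A \emph{Hadamard manifold} is a complete, simply connected Riemannian manifold of nonpositive sectional curvature.
Any two of its points are joined by exactly one geodesic, and its balls are geodesically convex (g-convex).
A function is \emph{g-convex} if it is convex along geodesics.
Suppose $\calM$ has dimension $d$ and curvatures in $[-K,K]$, and $f$ is g-convex and $M$-Lipschitz on a g-convex ball $\bar B(\xorigin,r)$, with minimum $f^*$.
Put $\zeta=r\sqrt K/\tanh(r\sqrt K)$.
The question is whether some deterministic first-order algorithm
\begin{enumerate}
\item[(a)] reaches $f(x)-f^*\le\epsilon Mr$ within $O(\poly(\zeta,d)\log(\epsilon^{-1}))$ queries, and
\item[(b)] performs $\poly(\zeta,d)$ operations per query.
\end{enumerate}
The answer is yes on locally symmetric manifolds, including hyperbolic space, when each exponential or logarithm counts as one operation \citep{hu}.
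On general Hadamard manifolds the centerpoint method of \citet{rusciano} is query-efficient, but no efficient implementation of it is known.
We show that every deterministic query-efficient method is very expensive, already on manifolds arbitrarily close to hyperbolic space.

We identify $\calM$ with $\reals^d$, with coordinates $(X_0,X)\in\reals\times\reals^{d-1}$ and a smooth Hadamard metric $g$.
The hyperbolic metric is $g_0=dX_0^2+e^{2X_0}|dX|^2$, and $B_r$ is the closed $g_0$-ball of radius $r$ about the origin.
An algorithm has two exact oracles.
\begin{itemize}
\item A \emph{function query} at a point returns the germs of $f$ and $g$ there. In particular it returns the value, the gradient and all higher derivatives of $f$.
\item A \emph{geodesic query} specifies a geodesic segment, by its two endpoints or by its initial point and velocity. It returns the whole segment and the germ of $g$ along it.
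\end{itemize}
One geodesic query evaluates an exponential, a logarithm or a distance, together with the parallel transport, Jacobi fields and curvature along the segment.
A deterministic algorithm is any rule which maps the answers so far to the next query or to an output. All other computation is free.

\begin{theorem}\label{main}
Fix $\nu\ge1$, an integer $k\ge2$ and $\delta\in(0,1)$.
There are $c\in(0,1)$ and $d_0$ such that, for every $d\ge d_0$ and every deterministic algorithm, there are a metric $g$ on $\reals^d$ and a function $f$ with these properties.
\begin{enumerate}
\item[(i)] The metric equals $g_0$ outside $B_3$, satisfies $\|g-g_0\|_{C^k}\le\delta$, and has curvatures in $[-1-\delta,-1+\delta]$.
\item[(ii)] The function is smooth, g-convex and $1$-Lipschitz on the $g$-ball $\bar B(0,1)$.
\item[(iii)] On this instance the algorithm makes more than $d^\nu$ function queries, or makes more than $\exp(d^c)$ geodesic queries, or fails to output a point of the ball with $f-f^*\le\exp(-d^c)$.
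\end{enumerate}
\end{theorem}

Take $K=2$, $r=1$ and $\epsilon=e^{-d}$.
An algorithm with property (a) then makes polynomially many function queries.
By Theorem~\ref{main}, on some instance it makes more than $\exp(d^c)$ geodesic queries, so it violates (b).
Higher derivatives of $f$ do not help. Neither does bounding any fixed number of derivatives of the curvature.

In Theorem~\ref{main} the manifold depends on the algorithm. It can also be chosen first.

\begin{corollary}\label{fixed}
Fix $\delta\in(0,1)$ and a countable family of deterministic algorithms, for example all finite real-arithmetic programs with rational constants.
There are Hadamard manifolds $\calM_d$ of dimension $d$, with curvatures in $[-1-\delta,-1+\delta]$, with the following property.
If an algorithm in the family satisfies (a) on all unit balls of these manifolds, then for some $c>0$ and all large $d$ it makes more than $\exp(d^c)$ geodesic queries on some such instance on $\calM_d$ with $\epsilon=e^{-d}$.
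\end{corollary}

\runin{Related work}
\citet{cmb} treat constant curvature, with an extra logarithmic factor, by working in charts where geodesics are straight.
\citet{hu} obtain (a) and (b) under local symmetry by moving ellipsoids between tangent spaces; they also survey earlier progress on hyperbolic space.
Lower bounds for g-convex optimization are given by \citet{hamilton}, \citet{cb22,cb23}, \citet{c26} and \citet{wu}.
Those bounds count function queries on a known manifold, so they do not separate (a) from (b).

Our adversary is a resisting oracle in the sense of \citet{ny}.
Choosing a new direction which is almost invisible to a large batch of earlier points goes back to \citet{nem94}.
Exponential deterministic lower bounds are known for finding stationary points of nonconvex Lipschitz functions \citep{kornowski,ding}; see also \citet{jordan}.
Here the function must stay convex along all geodesics, including those the algorithm has already computed.

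Section~\ref{game} constructs an adversary for a simpler problem, in which geodesics are replaced by solutions of a triangular second-order equation.
Section~\ref{metric} approximates these curves by the geodesics of a metric.

\section{A resisting oracle with bent trajectories}\label{game}
The adversary works in rounds.
At the end of a round it tilts the function, using a statistic which is nearly zero at all points seen so far.
It must erase the tilt near earlier function queries.
This destroys convexity, but only inside a thin wall which the algorithm has not visited.
The adversary repairs convexity by accelerating trajectories in the wall along a vector field in which the function increases.
That field is supplied by induction, and the tilts supply the field for the next inductive step.
All rounds reuse the same auxiliary coordinates, so the number of queries resisted grows much faster than the dimension.

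\runin{The game}
A \emph{block} is a copy of $\reals^m$. For $z\in\reals^m$ and $I\subseteq[m]$, let
\[
p_i(z)=\frac{e^{z_i}}{\sum_{i'}e^{z_{i'}}},\qquad p(I)=\sum_{i\in I}p_i,\qquad
N(z)=\log\Big(\frac1m\sum_ie^{z_i}\Big)-\frac1m\sum_iz_i .
\]
Then $N\ge N(0)=0$, $\partial_iN=p_i-1/m$, and $D^2N(v,v)=\Var_p(v)$ is the variance of the entries of $v$ under $p$.

A \emph{board} is a finite product $\reals^D$ of blocks.
Each block has a positive \emph{weight} and a positive integer \emph{level}, and is either \emph{exposed} or \emph{hidden}.
The weights sum to at most one.
Let $P(x)$ be the weighted sum of $N$ over all blocks.
Let $E=E(x;v)$ be the weighted sum of $\Var_p(v)$ over the exposed blocks.

Our objects also depend on a parameter $s\in[0,1]$, which lets us switch them off.
Let $W(s,x)\in\reals^D$ be a vector field and let $Q(s,x;v)\in\reals^D$ be a quadratic form in $v\in\reals^D$.
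We call them \emph{triangular} if their components of level $j$ depend only on $s$ and on the coordinates of $x$ and $v$ of level less than $j$.
Dots denote derivatives along a curve with arbitrary velocity $(\dot s,v)$ and acceleration $(0,Q(s,x;v))$. Thus
\[
\ddot F=D^2F\big((\dot s,v),(\dot s,v)\big)+\nabla_xF\cdot Q(s,x;v).
\]
A \emph{position} is a smooth pair $(u,Q)$ on $[0,1]\times\reals^D$, vanishing at $s=0$, such that:
\begin{enumerate}
\item[(P1)] all first partial derivatives of the function $u$ are bounded by $1$;
\item[(P2)] $Q$ is triangular and its exposed components vanish;
\item[(P3)] $F=P+u$ satisfies $\ddot F\ge\frac12E-\dot s^2$.
\end{enumerate}
An \emph{$(\alpha,S)$-escape} for a position is a smooth pair $(\sigma,W)$, vanishing at $s=0$, such that:
\begin{enumerate}
\item[(E1)] $W$ is triangular and $\nabla_xF\cdot W\ge\sigma\ge-\alpha$ everywhere;
\item[(E2)] the function $\sigma$ depends only on $s$ and the exposed blocks, $\dot\sigma^2+|\ddot\sigma|\le S(\dot s^2+E)$, and the exposed components of $W$ are bounded by $S$.
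\end{enumerate}
We take $S\ge1$. Then (E2) bounds $\sigma$ and its first partial derivatives by $S$, and gives
\begin{equation}\label{sigmaW}
|\nabla_x\sigma\cdot W|\le S^2 .
\end{equation}

The game has an integer parameter $n$ and starts at the position $(0,0)$.
A player may \emph{probe} a point $x$, \emph{query} a point $(s,x)$, or \emph{stop}.
A query also counts as a probe at $x$.
After each move the adversary may change the position.
The move then restricts all later changes.
A probe freezes $Q$ on $[0,1]\times\{x':\|x'-x\|_\infty<1/n\}$, which we call its \emph{cube}.
A query also freezes the germ of $u$ at $(s,x)$.
The adversary \emph{wins} if the final position has an $(\alpha,S)$-escape with $\sigma\ge4$ at every queried point with $s=1$.

\begin{proposition}\label{prop}
Fix integers $k,B\ge2$ and $h\ge0$, and $\alpha\in(0,1]$.
There are $S,R\ge1$ such that the following holds for all integers $\ell\ge0$ and $m,n\ge R$.
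On some board with levels at most $\ell+h$ and dimension at most $m(Rn\ell)^h$, the adversary wins against every player who makes at most $e^{\sqrt n}$ probes and fewer than $\min(B^\ell,m^{h/2})$ queries.
The coefficients of $W$ and of every $Q$ used, and their partial derivatives up to order $k$, are bounded by $R^{\ell+h}$.
\end{proposition}

The rest of this section proves the proposition, by induction on $h$ and then on $\ell$.
If $h=0$ or $\ell=0$ there are no queries, and the empty board works.
Assume $h,\ell\ge1$ and set
\[
J=\Big\lceil\frac{6000B}{\alpha}\Big\rceil,\qquad
\alpha'=\frac{\alpha}{30BJ},\qquad
\beta_a=\frac{5^{-a}}{2J},\qquad
\Lambda=\beta_J^{-2},\qquad
b=\frac{J\log\Lambda}{32\Lambda}.
\]
Let $S',R'$ be the constants for $(h-1,\alpha')$.
The letter $C$ denotes constants depending only on $k$, $B$ and $J$.
We will choose, in this order, a small $\gamma$, large $S$ and $\mu$, a small $w<b/2$, and a large $R$.
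None of them depends on $\ell$, $m$ or $n$.
We put $\tau=\gamma^{B+1}$.
In this section $o(1)$ denotes a quantity which tends to zero as $w\to0$ with $\gamma,S,\mu$ fixed, uniformly in everything else.

\runin{Functions on one block}
Fix a smooth nondecreasing $\theta\colon\reals\to[0,1]$ which is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
For $I\subseteq[m]$, let $q=p(z+\log\Lambda\cdot\mathbf 1_I)$ and
\[
\psi_I(z)=\log\big(1+(\Lambda-1)p(I)\big)\in[0,\log\Lambda].
\]
Let $\bar\psi$ be the expectation of $\psi_I$ when $I$ contains each index independently with probability $1/\Lambda$.
For $1\le a\le J$ and $A\subseteq[m]$ with $1\le|A|<J$, let
\[
\pi_{a,A}(z)=\prod_{i\in A}\theta(p_i/\beta_a-3)\prod_{i\notin A}\theta(2-p_i/\beta_a).
\]
For fixed $a$, these functions have pairwise disjoint (closed) supports.
Call $z$ \emph{concentrated} if $\pi_{a,A}(z)=1$ and $p(A)\ge1/(2J)$ for some $a$ and $A$.

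\begin{lemma}\label{block}
\begin{enumerate}
\item[(i)] Let $\phi$ be any of $p(I)$, $q(I)$, $\psi_I$, $\bar\psi$, $\pi_{a,A}$. Then $\phi$ and its partial derivatives up to order $k+1$ are bounded by $C$. Also $|\partial_i\phi|\le Cp_i$ and $(D\phi\,v)^2+|D^2\phi(v,v)|\le C\Var_p(v)$.
\item[(ii)] We have $\partial_i(\psi_I-\bar\psi)\ge q_i-2p_i$, $\ D^2(\psi_I-\bar\psi)\succeq-2\Var_p$, and $\psi_I\le q(I)\log\Lambda$.
\item[(iii)] If $z$ is not concentrated, then $\bar\psi(z)\ge8b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) As a function of $p$, each $\phi$ has partial derivatives up to order $k+1$ bounded independently of $m$, $I$ and $A$.
The partial derivatives of $p$ in $z$ of each fixed order are bounded in $\ell_1$, and $\|\partial_ip\|_1\le2p_i$.
With $\bar v=\sum_ip_iv_i$, the first two derivatives of $p_i$ in direction $v$ are $p_i(v_i-\bar v)$ and $p_i((v_i-\bar v)^2-\Var_p(v))$.
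These vectors have $\ell_1$ norms at most $\Var_p(v)^{1/2}$ and $2\Var_p(v)$. Apply the chain rule.

(ii) The function $\psi_I$ is the increment of $\log\sum_ie^{z_i}$ from $z$ to $z+\log\Lambda\cdot\mathbf 1_I$.
Hence $\partial_i\psi_I=q_i-p_i$ and $D^2\psi_I=\Var_q-\Var_p$, and convexity gives $\psi_I\le q(I)\log\Lambda$.
Since $q_i\le p_i(1+\Lambda\mathbf 1_{i\in I})$, we have $\mathbb Eq_i\le2p_i$.
Therefore $\mathbb E\Var_q(v)\le\sum_i\mathbb Eq_i\,(v_i-\bar v)^2\le2\Var_p(v)$.
Subtracting gives the first two claims.

(iii) Suppose that $\max_ip_i>\beta_0$ and that fewer than $J$ entries of $p$ are at least $\beta_J$.
Then some interval $(\beta_a,\beta_{a-1}]$ with $1\le a\le J$ contains no entry, and $A=\{i:p_i>\beta_{a-1}\}$ shows that $z$ is concentrated.
In all other cases there are $J$ disjoint sets of $p$-mass at least $\beta_J$: either singletons, or sets of mass in $[\beta_0,2\beta_0)$ formed greedily.
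Draw one index from each set with probability proportional to $p$, and let $Z$ count the drawn indices which lie in $I$.
Then $p(I)\ge\beta_J\,\mathbb E[Z\mid I]$. By Jensen's inequality,
\[
\bar\psi\ge\mathbb E\log\big(1+(\Lambda-1)\beta_JZ\big)\ge\Pr(Z\ge1)\log\sqrt\Lambda\ge\frac{J}{2\Lambda}\cdot\frac{\log\Lambda}{2}=8b.\qedhere
\]
\end{proof}

\runin{The board}
The new board has three parts.
\begin{itemize}
\item \emph{Top blocks} $z_{t,j}$, for $t\in[B]$ and $j\in[n]$. They are exposed, with level $1$ and weight $\gamma^t/n$.
\item One \emph{main board} $y$, which is a copy of the board for $(\ell-1,h,\alpha)$. Its weights are multiplied by $\tau$, and all its blocks become hidden.
\item \emph{Side boards} $y_{t,j,a}$, for $t\in[B]$, $j\in[n]$ and $a\in[J]$, which are copies of the board for $(\ell,h-1,\alpha')$. Their weights are multiplied by $\tau/n$, and their exposed blocks stay exposed.
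\end{itemize}
The levels in all copies are increased by one. The total weight is at most $C\gamma\le1$.
Passing from $\ell-1$ to $\ell$ adds at most $2BJnm(R'n\ell)^{h-1}$ dimensions.
So the dimension bound holds if $R\ge\max(2BJ,R')$.

\runin{The strategy}
On $y_{t,j,a}$ the adversary runs one \emph{side game} for each set $A$, using the inductive strategy.
Write $\iota=(t,j,a,A)$ and $s_\iota=s\,\pi_{a,A}(z_{t,j})$.
Game $\iota$ receives the projections of all probes.
If a query has $z_{t,j}$ in the support of $\pi_{a,A}$, then game $\iota$ receives the query $(s_\iota,y_{t,j,a})$.
If this would bring its number of queries to $m^{(h-1)/2}$ or more, the game is instead \emph{retired}, and its position never changes again.
The supports are disjoint, so fewer than $\sqrt m$ games are retired on each side board.

On $y$ the adversary runs a new \emph{main game} in each round $t=1,2,\dots$.
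When round $t$ closes, it will choose sets $I_{t,j}\subseteq[m]$ and define
\[
\xi_t=\frac1n\sum_j(\psi_{I_{t,j}}-\bar\psi)(z_{t,j}).
\]
While round $t$ is open, put $\xi_t=0$. Let
\[
s_t=\theta(2s)\,\theta(2+2\xi_t/b)\prod_{t'<t}\theta(-\xi_{t'}/b-2),\qquad
\chi_t=\theta(2s-1)\prod_{t'<t}\theta(-\xi_{t'}/b-3).
\]
The supports of the $s_t$ are pairwise disjoint, and
\begin{equation}\label{nest}
s_t=1\quad\text{on }\operatorname{supp}\chi_t\cap\{|\xi_t|\le w\}.
\end{equation}
Main game $t$ receives the probes of round $t$. It also receives the first $B^{\ell-1}-1$ queries of the round, in the form $(s_t,y)$.
The next query closes the round, and round $t+1$ opens.
The player's stop closes the current round and stops all side games which are not retired.
Thus there are at most $B$ rounds.

To close round $t$, the adversary stops main game $t$ and obtains an escape $(\sigma_t,W_t)$.
It then chooses the sets $I_{t,j}$ so that
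\begin{equation}\label{fresh}
|\xi_t|<w\ \text{ on the cubes of all probes so far},\qquad \frac1n\sum_j|I_{t,j}|\le\frac{2m}{\Lambda}.
\end{equation}
The closing query is included among these probes.
Independent random sets satisfy \eqref{fresh} with positive probability when $R$ is large.
Indeed, by Hoeffding's inequality, $|\xi_t|>w/2$ at some probe with probability at most $2\exp(\sqrt n-nw^2/(2\log^2\Lambda))<1/2$.
By Lemma~\ref{block}(i), $\xi_t$ varies by at most $C/n<w/2$ on a cube.
By Markov's inequality, the size bound fails with probability at most $1/2$.

The tilt is built from three smooth functions of one variable.
\begin{itemize}
\item $\rho$ is odd, concave on $[0,\infty)$, equal to the identity on $[-w,w]$, and constant on $[2w,\infty)$. We obtain it by rescaling a fixed function, so $0\le\rho'\le1$, $|\rho|\le2w$ and $|\rho''|\le C/w$.
\item $H$ is even, with $H(0)=0$ and $\mathbf 1_{[-2w,2w]}\le H''\le\mathbf 1_{[-3w,3w]}$.
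\item $\omega$ is a fixed nondecreasing function with $\omega(\sigma)\le\min(\sigma,1)$, with equality for $\sigma\le0$ and for $\sigma\ge2$.
\end{itemize}
Define the smooth functions
\[
\Phi(\xi,\sigma)=\xi+(\xi-\rho(\xi))_+-\omega(\sigma)\rho(\xi)+\mu\,\theta(3-\sigma)H(\xi),\qquad
\kappa_t=\frac{\gamma^t\chi_t}{16\tau}\,\rho''(\xi_t)_+\,\dot\xi_t^2 .
\]
Note that $\kappa_t\ge0$ is a quadratic form in the velocities of the top blocks, and that
\begin{equation}\label{erase}
\Phi(\xi,\sigma)=0\quad\text{if }|\xi|\le w\text{ and }\sigma\ge3 .
\end{equation}
From now on, objects of game $\iota$ are evaluated at $(s_\iota,y_{t,j,a})$, and objects of main game $t$ at $(s_t,y)$.
The adversary's position is
\begin{align*}
u&=\frac\tau n\sum_\iota u_\iota+\tau\sum_{t\text{ opened}}u_t+\sum_{t\text{ closed}}\frac{\gamma^t}{16}\,\chi_t\,\Phi(\xi_t,\sigma_t),\\
Q&=\sum_\iota Q_\iota+\sum_{t\text{ opened}}Q_t+\sum_{t\text{ closed}}\kappa_tW_t .
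\end{align*}
Here ``opened'' includes the closed rounds, and each summand of $Q$ takes values in its own board.
Both $u$ and $Q$ vanish at $s=0$, and (P2) holds by construction.
Near any point, at most one game on each board has a nonzero parameter.

\runin{Frozen data never change}
A change inside a subgame respects the probes and queries which that game has received.
Side games receive all probes until they retire, and near a query which was not passed to it, the parameter of an unretired side game vanishes.
By \eqref{fresh}, both $s_t$ and $\chi_t$ vanish on the cubes of all probes made before round $t$.

It remains to check the closing of round $t$ against the earlier moves of that round.
On their cubes $|\xi_t|<w$, so $s_t$ does not change and $\kappa_t=0$.
Now consider one of those queries.
If it lies outside $\operatorname{supp}\chi_t$, the new term of $u$ vanishes near it.
Otherwise it was passed to the main game with parameter $1$, by \eqref{nest}.
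Then $\sigma_t\ge4$ there, and the new term vanishes near it by \eqref{erase}.

\runin{Convexity}
Let $V_t$ be the average of $\Var_p(\dot z_{t,j})$ over $j$, and let $V=\dot s^2+\sum_tV_t$.
Let $E_y$ and $E_{t,j,a}$ be the forms $E$ of the original copies, and put $U=V+E_y$.
On the new board,
\[
E=\sum_t\gamma^tV_t+\frac\tau n\sum_{t,j,a}E_{t,j,a}.
\]
Lemma~\ref{block} gives
\[
\dot\xi_t^2+|\ddot\xi_t|\le CV_t,\qquad \ddot\xi_t\ge-2V_t,\qquad \dot s_t^2+|\ddot s_t|\le CV,\qquad
\dot\chi_t^2+|\ddot\chi_t|\le C\Big(\dot s^2+\sum_{t'<t}V_{t'}\Big),
\]
and $\dot s_\iota^2+|\ddot s_\iota|\le C(\dot s^2+\Var_p(\dot z_{t,j}))$.

Let $F_0$ be $F=P+u$ without the terms containing $\Phi$.
Apply (P3) in each subgame.
By (P1), an accelerating parameter costs at most the absolute value of its acceleration.
By (E1), the extra acceleration $\kappa_tW_t$ contributes at least $\tau\kappa_t\sigma_t$. Hence
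\begin{equation}\label{F0}
\ddot F_0\ge\sum_t\gamma^tV_t+\frac{\tau}{2n}\sum_{t,j,a}E_{t,j,a}+\frac\tau2E_y-C\tau V+\tau\sum_{t\text{ closed}}\kappa_t\sigma_t .
\end{equation}

Fix a closed round and omit the index $t$ from $\xi,\sigma,\kappa,\chi$.
We have $|\xi|\le\log\Lambda$ and $\sigma\ge-1$, so $|\omega(\sigma)|\le1$.
Let $\mathbf 1_*$ be the indicator of $\{|\xi|\le2w,\ \sigma\le2\}$.
Using $|H'|\le3w$, direct differentiation gives $|\Phi|\le C$ and
\begin{equation}\label{Phi}
\begin{gathered}
\Phi_\xi=\lambda+o(1)\quad\text{with}\quad0\le1-\omega\rho'\le\lambda\le2,\qquad \Phi_\sigma=o(1),\qquad\Phi_{\sigma\sigma}=o(1),\\
|\Phi_{\xi\sigma}|\le C\mathbf 1_*+o(1),\qquad \Phi_{\xi\xi}\ge\mu\mathbf 1_*-\omega\,(\rho'')_+ .
\end{gathered}
\end{equation}
For the last bound, note that the second derivative of $(\xi-\rho)_+$ is $(\rho'')_-$, and $(1+\omega)(\rho'')_-\ge0$.

The function $\sigma$ does not depend on the coordinates which $Q_t$ accelerates.
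So (E2) and \eqref{sigmaW} give
\[
\dot\sigma^2\le CSU,\qquad|\ddot\sigma|\le CSU+S^2\kappa .
\]
Where $\kappa\ne0$ we have $|\xi|\le2w$, and thus $|\Phi_\sigma|\le Cw\mathbf 1_*+C\mu w^2$.
Also $\kappa\le C\dot\xi^2/(\tau w)$. It follows that
\[
|\Phi_\sigma\ddot\sigma|\le\frac{CS^2}{\tau}\mathbf 1_*\dot\xi^2+o(1)U,\qquad
2|\Phi_{\xi\sigma}\dot\xi\dot\sigma|\le\frac{CS}{\tau}\mathbf 1_*\dot\xi^2+(\tau+o(1))U .
\]
Choose $\mu$ to be a sufficiently large multiple of $S^2/\tau$.
Then $\mu\mathbf 1_*\dot\xi^2$ absorbs both terms containing $\mathbf 1_*$. For small $w$,
\[
\ddot\Phi=\Phi_\xi\ddot\xi+\Phi_{\xi\xi}\dot\xi^2+2\Phi_{\xi\sigma}\dot\xi\dot\sigma+\Phi_{\sigma\sigma}\dot\sigma^2+\Phi_\sigma\ddot\sigma
\ \ge\ -4V_t-\omega\,(\rho'')_+\dot\xi^2-2\tau U .
\]
Moreover $|\dot\Phi|\le C\sqrt{V_t}+o(1)\sqrt U$, so
\[
|\ddot\chi\Phi|+2|\dot\chi\dot\Phi|\le2V_t+C\Big(\dot s^2+\sum_{t'<t}V_{t'}\Big)+o(1)U .
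\]
The second derivative of $\gamma^t\chi\Phi/16$ is therefore at least
\[
-\frac38\gamma^tV_t-\tau\kappa\,\omega(\sigma)-C\gamma^t\Big(\dot s^2+\sum_{t'<t}V_{t'}\Big)-\gamma\tau U .
\]
Add these bounds to \eqref{F0}.
The terms containing $\kappa_t$ have a nonnegative sum, because $\omega(\sigma)\le\sigma$. We obtain
\[
\ddot F\ge\Big(\frac58-C\gamma\Big)\sum_t\gamma^tV_t+\frac{\tau}{2n}\sum_{t,j,a}E_{t,j,a}+\Big(\frac12-C\gamma\Big)\tau E_y-C\gamma\dot s^2 .
\]
This proves (P3) once $\gamma$ is small in terms of $C$.
By \eqref{Phi} and the inductive (P1), each first partial derivative of $u$ is at most $C\gamma+o(1)$ in absolute value. This proves (P1).

\runin{The escape}
Suppose the player has stopped, so every opened round is closed.
Consider coordinate $i$ of a block $z_{t,j}$ of a closed round, with $q$ defined by $I_{t,j}$. We claim that
\begin{equation}\label{partial}
\partial_iF\ge\frac{\gamma^t}{n}\Big[\frac{p_i}{2}-\frac1m+\frac{\chi_t}{16}\big(1-\omega(\sigma_t)\rho'(\xi_t)\big)q_i\Big].
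\end{equation}
Measure contributions in units of $\gamma^t/n$.
The function $P$ contributes $p_i-1/m$.
By \eqref{Phi} and Lemma~\ref{block}, the first argument of $\Phi(\xi_t,\sigma_t)$ contributes at least $\chi_t(1-\omega\rho')q_i/16-p_i/4-o(1)p_i$.
All other dependence on this coordinate is through subgame parameters or through $\chi_{t'}$ with $t'>t$.
It contributes at most $(C\gamma+o(1))p_i$ in absolute value. This proves \eqref{partial}.

Let $\bar q_t$ be the average of $q(I_{t,j})$ over $j$.
Let $\mathbf 1_{I_t}$ be the vector equal to $\mathbf 1_{I_{t,j}}$ on each block $z_{t,j}$ and zero elsewhere. Put
\[
W_t^{\rm main}=\gamma^{-t}\mathbf 1_{I_t}+\frac{\chi_t\,\bar q_t\,\rho'(\xi_t)}{16\tau}W_t .
\]
By (E1), \eqref{sigmaW} and \eqref{Phi}, we have $\nabla_xF\cdot W_t\ge\tau\omega(\sigma_t)-o(1)$.
So the second summand restores the part of the tilt which is missing in \eqref{partial}.
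Together with \eqref{fresh}, this gives
\[
\nabla_xF\cdot W_t^{\rm main}\ge\sigma_t^{\rm main}:=\frac{\chi_t\bar q_t}{16}-\frac3\Lambda .
\]

Let $\bar A_{t,j}$ be the union of the sets $A$ of the retired games $(t,j,a,A)$. Then $|\bar A_{t,j}|\le J^2\sqrt m$.
Define $\mathbf 1_{\bar A_t}$ in the same way as $\mathbf 1_{I_t}$.
Let $\sum'$ run over the unretired side games with first index $t$, and put
\[
W_t^{\rm side}=4J\gamma^{-t}\mathbf 1_{\bar A_t}+\frac1\tau{\sum}'W_\iota .
\]
By \eqref{partial} and (E1),
\[
\nabla_xF\cdot W_t^{\rm side}\ge\sigma_t^{\rm side}:=\frac{2J}{n}\sum_jp(\bar A_{t,j})+\frac1n{\sum}'\sigma_\iota-\frac{4J^3}{\sqrt m}.
\]
Here $p(\bar A_{t,j})$ is evaluated at $z_{t,j}$. Our escape is
\[
(\sigma,W)=10s\sum_{t\text{ closed}}\Big[\frac{64\Lambda}{J}\big(\sigma_t^{\rm main},W_t^{\rm main}\big)+\big(\sigma_t^{\rm side},W_t^{\rm side}\big)\Big].
\]
The field $W$ is triangular and $\nabla_xF\cdot W\ge\sigma$.
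For large $R$, the negative terms in $\sigma$ have total size at most
\[
10B\big(192/J+J\alpha'+4J^3/\sqrt m\big)\le\alpha .
\]
This proves (E1).

Now take a query with $s=1$.
Let $t$ be the first round with $\xi_t>-4b$ at this point. It exists by \eqref{fresh} for the last round, and it has $\chi_t=1$.
Let $e$ be the fraction of the blocks $z_{t,j}$ which are concentrated.
By Lemma~\ref{block}(ii) and (iii),
\[
\bar q_t\log\Lambda\ge\xi_t+8b(1-e)\ge8b\big(\tfrac12-e\big),\qquad\text{that is,}\qquad\frac{4\Lambda}{J}\,\bar q_t+e\ge\frac12 .
\]
A concentrated block determines a side game $\iota$ with $s_\iota=1$ and $p(A)\ge1/(2J)$.
If that game is retired, then $2Jp(\bar A_{t,j})\ge1$. If it is not, it received this query, and $\sigma_\iota\ge4$.
So the positive terms in $\sigma_t^{\rm side}$ sum to at least $e$.
Hence $\sigma\ge5-\alpha\ge4$ at the query.

Neither $\sigma$ nor the exposed components of $W$ involve the escapes of the main games.
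By Lemma~\ref{block}(i) and (E2) for the side games, (E2) therefore holds with $S=CS'^2/\tau$.
This value does not depend on $\ell$, $\mu$ or $w$, so our order of choosing constants is legitimate.

Finally, near any point, each coefficient of $Q$ or $W$ is a sum of boundedly many products.
Each product contains at most one coefficient from a subgame, evaluated at that game's parameter.
The other factors, and the parameters, have partial derivatives up to order $k$ bounded in terms of $C$, $\gamma$ and $w$.
So the derivative bound grows by a factor independent of $\ell,m,n$ and $R$.
Taking $R$ larger than this factor completes the proof of Proposition~\ref{prop}.\qed

\section{From bent trajectories to a nearly hyperbolic metric}\label{metric}
We now make each level much thinner than the one before it.
A triangular acceleration is then produced, up to negligible errors, by a tiny change of the metric.

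\begin{proof}[Proof of Theorem~\ref{main}]
In this proof $o(1)$ refers to $d\to\infty$, and $\Pi$ denotes quantities bounded by a power of $d$ which depends only on $\nu$ and $k$.

\runin{Parameters}
Apply Proposition~\ref{prop} with $\alpha=1$ and
\[
h=\lceil7\nu\rceil,\qquad B=(k+5)^{3h^2},\qquad m=\lfloor d^{1/3}\rfloor,\qquad n=\lceil m^{1/h}\rceil,\qquad\ell=\lceil\log_Bm^{h/2}\rceil .
\]
Put $c=1/(7h)$ and $L=\ell+h=O(\log d)$, so that $R^L\le\Pi$.
For large $d$, the game allows $d^\nu+1$ queries and $\exp(2d^c)$ probes.
The board has dimension $O(m^2\log^hd)\le d-1$.
Pad it to dimension $d-1$ with coordinates of level $1$ on which nothing depends and in which $Q$ and $W$ vanish.

Let $\lambda_1=\exp(-\log^2d)$ and $\lambda_{j+1}=\lambda_j^{k+5}$.
Then $\Pi\lambda_1=o(1)$.
By the choice of $B$, we have $(k+5)^L=O(d^{1/(18h)})$, and so
\begin{equation}\label{width}
\log(1/\lambda_L)=o(d^c).
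\end{equation}
Write $\lambda_{(a)}=\lambda_j$ when coordinate $a$ has level $j$.
Identify the board with $\reals^{d-1}$ through $X_a=\lambda_{(a)}x_a$.

\runin{The metric}
Given a position, set $s=1$.
In the coordinates $X$, the acceleration $Q$ has symmetric coefficients
\[
\tilde Q^e_{ab}=\frac{\lambda_{(e)}}{\lambda_{(a)}\lambda_{(b)}}\,Q^e_{ab}.
\]
They vanish if $e$ has level $1$.
If $e$ has level $j\ge2$, triangularity bounds them and their $X$-derivatives up to order $k$ by
\begin{equation}\label{small}
\Pi\lambda_j/\lambda_{j-1}^{k+2}=\Pi\lambda_{j-1}^3 .
\end{equation}
Fix a smooth radial cutoff $\vartheta$ which equals $1$ near $B_2$ and is supported in $B_3$. Define
\[
\eta_{ab}=2\sum_eX_e\tilde Q^e_{ab},\qquad g=dX_0^2+e^{2X_0}\big(|dX|^2+\vartheta\,\eta\big).
\]
On $B_3$, both $|X_0|$ and $|X|$ are bounded by an absolute constant.
So \eqref{small} gives $\|g-g_0\|_{C^k}\le\Pi\lambda_1^3$, and all sectional curvatures are within $\Pi\lambda_1^3$ of $-1$.
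Thus $g$ is a Hadamard metric satisfying (i), and $B_{3/4}\subset\bar B(0,1)\subset B_2$.

Over $B_2$, consider the metric $\bar g=|dX|^2+\eta$ in the variables $X$.
Its Christoffel symbols of the first kind are
\[
\Gamma_{e,ab}=\tfrac12(\partial_a\eta_{eb}+\partial_b\eta_{ea})-\tilde Q^e_{ab}-\sum_{e'}X_{e'}\,\partial_e\tilde Q^{e'}_{ab}.
\]
By triangularity, the last sum and all entries $\eta_{ea}$ involve only coefficients $\tilde Q^{e'}$ for which $e'$ has a larger level than $e$.
By \eqref{small}, we get $|\Gamma_{e,ab}+\tilde Q^e_{ab}|\le\Pi\lambda_{(e)}^3$ and $|\eta_{ea}|\le\Pi\lambda_{(e)}^3$.
All Christoffel symbols are $o(1)$, and $\Gamma^e_{ab}=\Gamma_{e,ab}-\sum_{e'}\eta_{ee'}\Gamma^{e'}_{ab}$. Hence
\begin{equation}\label{chris}
|\Gamma^e_{ab}+\tilde Q^e_{ab}|\le\Pi\lambda_{(e)}^3 .
\end{equation}

\runin{The function}
Let $G(X)=1+P(x)+u(1,x)$.
By (P1), $|u|\le1$. So $G\ge0$, $G(0)\le2$ and $|\partial G/\partial X_e|\le2/\lambda_{(e)}$.
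Combining (P3), with $\dot s=0$, and \eqref{chris} gives
\[
\Hess_{\bar g}G\succeq-\Pi\lambda_1^2\,\bar g .
\]
On $B_2$ define
\[
\tilde f=e^{X_0}G(X)+40\cosh\dist_{g_0}(0,\cdot).
\]
A $g$-geodesic in $B_2$ satisfies $\ddot X_0=e^{2X_0}\bar g(\dot X,\dot X)$ and $\bar\nabla_{\dot X}\dot X=-2\dot X_0\dot X$.
Differentiating $e^{X_0}G$ twice along it gives
\[
\Hess_g(e^{X_0}G)=e^{X_0}\big(G\,g+\Hess_{\bar g}G\big)\succeq-o(1)\,g .
\]
The function $\cosh\dist_{g_0}(0,\cdot)$ has $g_0$-Hessian at least $g_0$, so it has $g$-Hessian at least $(1-o(1))g$.
Hence $\tilde f$ is g-convex on $\bar B(0,1)$.
Its Lipschitz constant is at most some $M_0\le\Pi/\lambda_L$ which does not depend on the position.
The function $f=\tilde f/M_0$ satisfies (ii).

\runin{The simulation}
Run the algorithm.
When it makes a function query at $(X_0,X)$, query $(1,x)$ in the game and answer using the resulting position.
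When it makes a geodesic query, answer using the current metric, and probe points whose cubes cover the $x$-coordinates of the part of the segment in $B_3$.
The strategy of Section~\ref{game} changes the position only after queries and stops, so these probes freeze the metric just used.

Geodesics of $g$ are minimizing, so the part of a segment in $B_3$ lies in a subsegment of length at most $7$.
Thus $O(n/\lambda_L)$ cubes suffice for one geodesic query.
By \eqref{width}, the game's limits are respected as long as the algorithm stays within both budgets in (iii).

All answers remain valid in every later position.
The germs of $f$ and $g$ at function queries are frozen.
The metric is frozen near each reported segment, so the segment remains a geodesic.
It remains the only geodesic between its endpoints, because every metric used is Hadamard.
Since the algorithm is deterministic, the simulation is its actual run on the last pair $(g,f)$.
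If it is about to exceed a budget, that pair proves the theorem.

Otherwise the algorithm outputs a point $(X_0,X)$, which we may assume lies in $B_2$.
Query this point in the game, stop, and take the final position with its escape $(\sigma,W)$.
If the point is outside $B_{1/2}$, then
\[
\tilde f(X_0,X)\ge40\cosh\tfrac12>45\ge\til f(0)+3 .
\]
If it is inside $B_{1/2}$, move $x$ along the flow of $-W(1,\cdot)$ for time $S^{-2}$, keeping $X_0$ fixed.
Initially $\sigma\ge4$, so $\sigma\ge3$ throughout by \eqref{sigmaW}.
By (E1), $G$ decreases by at least $3/S^2$.
Meanwhile $X$ moves by at most $\Pi\lambda_1=o(1)$, so the point stays in $\bar B(0,1)$.
Thus $\tilde f$ decreases by at least $3e^{-1/2}/S^2-o(1)\ge1/S^2$.
In both cases the output has
\[
f-f^*\ge\frac{1}{S^2M_0}>\exp(-d^c)
\]
for large $d$, by \eqref{width}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{fixed}]
Enumerate all pairs consisting of an algorithm in the family and an integer $\nu\ge1$.
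In dimension $d$, treat in turn those among the first $d$ pairs for which $d\ge d_0(\nu,2,\delta)$.

For each pair, repeat the preceding proof around a new center $\xorigin$, obtained by a translation in $X_1$.
Such translations are isometries of $g_0$.
Choose the center so that the translated $B_3$ avoids the earlier copies of $B_3$ and every point and segment reported in the earlier simulations.
This is possible because their union is compact.
The earlier perturbations are now part of a fixed background metric, and the proof is otherwise unchanged.
The new perturbation changes no earlier answer, and the curvature bounds persist because the supports are disjoint.

Let $\calM_d$ carry the resulting metric.
An algorithm satisfying (a) with $\epsilon=e^{-d}$ succeeds within $d^\nu$ function queries, for some integer $\nu$ and all large $d$.
On the ball built for that pair, it must therefore exceed $\exp(d^c)$ geodesic queries.
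\end{proof}

\section{Remaining obstacles}
\runin{Randomization}
The adversary retires side games in response to the actual queries.
So the proof does not give a distribution of instances which is hard for randomized algorithms.
We do not know whether a randomized method can satisfy (a) and (b) on all manifolds of bounded curvature.

\runin{The rates}
The exponent $c$ is of order $1/\nu$, and the proof needs a small accuracy, namely $\exp(-d^c)$.
For algorithms which ignore (a), Theorem~\ref{main} shows only that the total number of oracle calls is superpolynomial in $d$ and $\log(\epsilon^{-1})$.

\runin{Structured manifolds}
Our metrics control any prescribed finite number of derivatives, but they are not locally symmetric.
The result therefore says nothing against efficient methods on specific spaces such as the positive definite matrices.
It shows that a deterministic method based on geodesic oracles must use more about the manifold than its $C^k$-closeness to a space of constant negative curvature.

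\begin{thebibliography}{99}\small
\bibitem[Criscitiello(2026)]{c26}
C.~Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.

\bibitem[Criscitiello and Boumal(2022)]{cb22}
C.~Criscitiello and N.~Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In \emph{COLT}, 2022. arXiv:2111.13263.

\bibitem[Criscitiello and Boumal(2023)]{cb23}
C.~Criscitiello and N.~Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. In \emph{COLT}, 2023. arXiv:2306.02959.

\bibitem[Criscitiello et~al.(2023)]{cmb}
C.~Criscitiello, D.~Mart\'inez-Rubio and N.~Boumal. Open problem: Polynomial linearly-convergent method for geodesically convex optimization? In \emph{COLT}, 2023. arXiv:2307.12743.

\bibitem[Ding and Yuan(2026)]{ding}
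Y.~Ding and Y.~Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.

\bibitem[Hamilton and Moitra(2021)]{hamilton}
L.~Hamilton and A.~Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In \emph{NeurIPS}, 2021.

\bibitem[Hu and Simchi-Levi(2026)]{hu}
H.~Hu and D.~Simchi-Levi. A polynomial linearly-convergent ellipsoid search algorithm for Riemannian optimization on locally symmetric manifolds. arXiv:2612.25727, 2026.

\bibitem[Jordan et~al.(2023)]{jordan}
M.~I. Jordan, G.~Kornowski, T.~Lin, O.~Shamir and M.~Zampetakis. Deterministic nonsmooth nonconvex optimization. In \emph{COLT}, 2023. arXiv:2302.08300.

\bibitem[Kornowski(2026)]{kornowski}
G.~Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.

\bibitem[Nemirovski(1994)]{nem94}
A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 10(4):451--463, 1994.

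\bibitem[Nemirovski and Yudin(1983)]{ny}
A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Rusciano(2018)]{rusciano}
A.~Rusciano. A Riemannian corollary of Helly's theorem. arXiv:1804.10738, 2018.

\bibitem[Wu et~al.(2026)]{wu}
W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li and Z.~Lin. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184, 2026.
\end{thebibliography}

\end{document}
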